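\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\softplus}{softplus}

\title{When Training Confines a Class: Depth and Imbalance in Conic Classification Heads under Softmax Cross-Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conic classification head confines a class when the asymptotic margin of that class is negative. In Gerek's experiments, none of 1210 trained margins was negative. What decides the sign? We study the global minimizers of softmax cross-entropy with small weight decay, with head and features trained together. If the apices are learned and the backbone is homogeneous of degree greater than two, every margin is positive, on any data that the backbone can separate. If the apices are placed at the class means, the outcome can be the opposite. For unconstrained features we then find the limiting configuration in closed form for arbitrary class sizes. A least concave majorant divides the classes into blocks. Every class outside the last block is confined, and the rarest class never is. This gives an exact critical ratio for step imbalance. For many classes with sizes proportional to $k^{-\beta}$, no class is confined when $\beta<1/2$, and all but one are confined when $\beta>1/2$. With unconstrained features and learned apices, balanced classes have positive margins, while explicit imbalance conditions force confinement.
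\end{abstract}

\section{Introduction}

A classifier that may meet unfamiliar inputs should not be confident arbitrarily far from its training features. An affine head cannot give a class a bounded nonempty decision cell once the feature dimension reaches the number of classes. A conic head can. Does training ever use this ability, and for which classes?

Scores that add a norm to a linear form were introduced as polyhedral conic functions by Gasimov and \"Ozt\"urk \cite{gasimov}. Cevikalp \emph{et al.} used them as the last layer of a deep network for open set recognition, with the vertex of each cone at the mean of its class \cite{cevikalp}. Gerek \cite{gerek} studied the Euclidean version, with scores
\begin{equation}\label{eq:head}
h_k(z)=\langle w_k,z-a_k\rangle+\alpha_k\|z-a_k\|_\varepsilon-\rho_k,\qquad
\alpha_k=\tau_k\|w_k\|,\qquad \tau_k=\softplus(\eta_k).
\end{equation}
Here $\|u\|_\varepsilon=(\|u\|^2+\varepsilon^2)^{1/2}$ with $\varepsilon>0$, and $w_k$, $a_k$ and $\alpha_k$ are the axis, apex and aperture of class $k$. The cell of a class is the set where its score is smallest. Gerek defined the asymptotic margin
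\[
M_k=\max_{\|u\|=1}m_k(u),\qquad m_k(u)=\min_{j\ne k}\bigl(c_j(u)-c_k(u)\bigr),\qquad c_k(u)=\langle w_k,u\rangle+\alpha_k,
\]
and proved that its sign decides whether the loss of class $k$ is coercive. We call the class \emph{confined} if $M_k<0$ and \emph{open} if $M_k>0$.

That theorem concerns a fixed head and does not say which sign training selects. In the experiments of \cite{gerek}, all on balanced datasets, every class of every conic head was open. The features were also shorter than under an affine head, and the reason was left as a question. We address both observations by optimizing over the head and the features jointly.

\subsection{Main results}

All results concern global minimizers as the weight decay $\lambda$ tends to zero. The apices are either \emph{learned} and decayed, as in \cite{gerek}, or \emph{anchored} at the class means, as in \cite{cevikalp}.

With learned apices and a backbone of degree $q>2$, every class is open, whatever the class sizes and the dimension (Theorem~\ref{thm:deep}). With anchored apices at any degree, or learned apices at degree one, the head instead degenerates to a weighted prototype head (Theorem~\ref{thm:limit}). Its features then have size $(\log\frac1\lambda)^{q/(q+2)}$, against $(\log\frac1\lambda)^{q/(q+1)}$ for an affine head.

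The central result, Theorem~\ref{thm:main}, solves the anchored problem with unconstrained features for all class sizes $n_1\ge\dots\ge n_K$. Let $s_k$ be the slopes of the least concave majorant of $p\mapsto\sum_{j<k\le p}n_jn_k$. The apertures become proportional to $s_k^{1/3}$, and the distances between class means to $\min(s_j,s_k)^{-1/3}$. Every class with $s_k>s_K$ is confined. The remaining margins can vanish at leading order, and an analysis of the next order shows that the rarest classes are open. Theorem~\ref{thm:thresholds} determines the sign of every margin on both sides of a sharp threshold, for step imbalance and for power laws.

Theorem~\ref{thm:learned} treats learned apices with unconstrained features. For balanced classes, $M_k/\|w_k\|\to K/(K-1)$. For imbalanced classes, it bounds the total size of the classes that escape confinement.

\subsection{Related work and notation}

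The closest work besides \cite{gerek} concerns neural collapse \cite{papyan} in the unconstrained features model \cite{mixon,fang,zhu}. Its imbalanced forms include minority collapse \cite{fang}, the SELI geometry \cite{seli} and the geometry of nonnegative features \cite{dang}. These results use linear heads, which cannot confine a class in the dimensions considered there. Distance heads have been used for long-tailed recognition \cite{sharma}, but we know of no earlier description of the optimal features and apertures of a conic head.

Several tools are borrowed. Weak regularization selects maximum margin solutions of homogeneous models \cite{wei}, and in a sum of homogeneous models the component of highest degree can displace the others \cite{nacson}. Section~\ref{sec:regimes} applies this reasoning to \eqref{eq:head}. Least concave majorants are the standard device of isotonic regression \cite{barlow}, and our blocks are the density decomposition \cite{danisch} of a weighted complete graph. Lemma~\ref{lem:embed} is a special case of the Euclidean embedding of ultrametrics \cite{lemin}, and Lemma~\ref{lem:cycle} is a form of cyclical monotonicity \cite{rockafellar}.

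Norms are Euclidean. There are $K\ge2$ classes and $n$ samples, with labels $y_i\in[K]$ and features $z_i\in\R^d$. Class $k$ has $n_k\ge1$ samples and the loss
\[
\ell_k(z)=\log\Bigl(1+\sum_{j\ne k}e^{h_k(z)-h_j(z)}\Bigr).
\]
Limits are taken along an arbitrary sequence of global minimizers with $\lambda\to0$, all other data being fixed. In proofs we pass to subsequences when needed.

\section{Setting and the criterion for a fixed head}

The features $z_i=z_i(\theta)$ are continuous in the backbone parameters $\theta$ and positively homogeneous of degree $q>0$. A rectifier network with $q$ layers and no biases is an example. Training minimizes
\begin{equation}\label{eq:F}
F_\lambda=\frac1n\sum_i\ell_{y_i}(z_i)+\lambda\Omega,\qquad
\Omega=\frac\sigma2\|\theta\|^2+\frac12\sum_k\bigl(\|w_k\|^2+\eta_k^2+\rho_k^2+\kappa\|a_k\|^2\bigr),
\end{equation}
where $\sigma>0$. Learned apices are free parameters, with $\kappa=1$. Anchored apices are given by $a_k=n_k^{-1}\sum_{y_i=k}z_i$, with $\kappa=0$. Minimizers exist because $F_\lambda$ is continuous and coercive. We use two separability conditions.
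\begin{enumerate}
\item[(L)] For some $\theta_0$ there are vectors $W_k$ with $\langle W_j-W_{y_i},z_i(\theta_0)\rangle>0$ for all $i$ and $j\ne y_i$.
\item[(N)] For some $\theta$, every feature is strictly closer to its own class mean than to any other class mean.
\end{enumerate}
By \emph{unconstrained features} we mean $\theta=(z_1,\dots,z_n)$ with $d>K$. Then $q=1$ and both conditions hold.

We need the following facts from \cite[Lemma 3.3, Proposition 3.4, Theorem 4.1]{gerek}. Let $E=2\max_k\bigl(\|w_k\|\|a_k\|+\alpha_k(\|a_k\|+\varepsilon)+|\rho_k|\bigr)$. Then
\begin{equation}\label{eq:expansion}
\bigl|h_j(z)-h_k(z)-\|z\|\,(c_j-c_k)(z/\|z\|)\bigr|\le E,
\end{equation}
where the term containing $\|z\|$ is zero at $z=0$. A confined class has a coercive loss, and its cell lies in the ball of radius $E/|M_k|$. The cell of an open class contains a ray along which its softmax probability tends to one.

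Write $L=\log(1/\lambda)$. Each sample has loss at most $nF_\lambda$, so
\begin{equation}\label{eq:gaps}
F_\lambda=O(\lambda L)\quad\Longrightarrow\quad h_j(z_i)-h_{y_i}(z_i)\ge(1-o(1))L\quad\text{for all }i\text{ and }j\ne y_i .
\end{equation}
We refer to these score differences as gaps.

\section{Two regimes of the trained head}\label{sec:regimes}

The head can produce gaps of size $L$ in two ways. The linear terms have degree $q+1$ in the parameters. The norm terms have degree three if learned apices must keep up with the features, and degree $q+2$ if the apices are anchored. Weight decay favours the higher degree.

\begin{theorem}[Deep backbones with learned apices]\label{thm:deep}
Let the apices be learned, let $q>2$ and assume (L). For all small $\lambda$, every minimizer satisfies $m_{y_i}(z_i/\|z_i\|)>0$ for every sample. In particular, every class is open. The same holds for any family of parameters with $F_\lambda=o(\lambda L^{2/3})$.
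\end{theorem}

\begin{proof}
After a perturbation, the vectors $W_k$ in (L) are nonzero. Take $\theta=t\theta_0$, $w_k=tW_k$, $a_k=0$ and $\rho_k=0$, and fix $\eta_k$ so that $\tau_k\|W_k\|=1$. The norm terms cancel, so all gaps exceed $2L$ for some $t=O(L^{1/(q+1)})$. Hence $\min F_\lambda=O(\lambda L^{2/(q+1)})=o(\lambda L^{2/3})$.

If $F_\lambda=o(\lambda L^{2/3})$, every parameter is $o(L^{1/3})$. Since $\tau_k\le|\eta_k|+\log2$, this gives $E=o(L)$. By \eqref{eq:expansion} and \eqref{eq:gaps}, $z_i\ne0$ and $\|z_i\|\,m_{y_i}(z_i/\|z_i\|)\ge(1-o(1))L$.
\end{proof}

The proof only needs $t^{-q}z_i(t\theta_0)$ to converge to linearly separable features. It therefore also covers networks with biases or skip connections that have such a ray.

For the other regime, put $T=L^{1/(q+2)}$. Rescale $\theta,w,\eta,\rho$ by $1/T$, the apertures by $1/T^2$, and the features and apices by $1/T^q$. The limit problem keeps the same rule for the apices and reads
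\begin{equation}\label{eq:P}
\begin{aligned}
&\text{minimize}&&V=\sum_k\alpha_k+\frac\sigma2\|\theta\|^2+\frac\kappa2\sum_k\|a_k\|^2\\
&\text{subject to}&&\alpha\ge0,\qquad\alpha_j\|z_i-a_j\|-\alpha_{y_i}\|z_i-a_{y_i}\|\ge1\quad(j\ne y_i).
\end{aligned}
\end{equation}
Every feasible point has positive apertures.

\begin{theorem}[The prototype limit]\label{thm:limit}
Assume (N). Let the apices be anchored, or let them be learned and $q=1$. The rescaled minimizers are bounded, and every limit point $(\hat\theta,\hat a,\hat\alpha)$ solves \eqref{eq:P}. Along a convergent sequence,
\[
\frac{\|w_k\|}T,\ \frac{\eta_k}T,\ \frac{\tau_k}T\to\sqrt{\hat\alpha_k},\qquad
\frac{\rho_k}T\to0,\qquad
\frac{M_k}{T^2}\to\min_{j\ne k}(\hat\alpha_j-\hat\alpha_k).
\]
\end{theorem}

\begin{proof}
In rescaled variables, and uniformly on bounded sets, the aperture tends to $(\eta_k)_+\|w_k\|$, and each gap divided by $L$ tends to the left side of its constraint in \eqref{eq:P}. Let $V^*$ be the infimum of \eqref{eq:P}, which is finite by (N).

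Take a feasible point and multiply its apertures by $1+\delta$. Realize it with rescaled parameters $\eta_k=\|w_k\|=\sqrt{\alpha_k}$ and $\rho_k=0$. Its loss is $O(\lambda^{1+\delta/2})$, and $\Omega\le(1+\delta)T^2V$. Hence $\limsup\min F_\lambda/(\lambda T^2)\le V^*$. The rescaled minimizers are therefore bounded, and their limits are feasible by \eqref{eq:gaps}.

Since $(\eta^2+\|w\|^2)/2\ge\eta_+\|w\|$, a limit satisfies $V^*\le V\le\lim\Omega/T^2\le V^*$. Equality forces $\hat\rho_k=0$ and $\hat\eta_k=\|\hat w_k\|=\sqrt{\hat\alpha_k}$. Finally, $M_k$ differs from $\min_{j\ne k}(\alpha_j-\alpha_k)$ by at most $2\max_j\|w_j\|=O(T)$.
\end{proof}

\begin{corollary}[Feature norms]\label{cor:norm}
In the setting of Theorem~\ref{thm:limit}, $\max_i\|z_i\|\asymp L^{q/(q+2)}$. If (L) holds and the head is replaced by an affine head with decayed weights and biases, then $\|z_i\|\asymp L^{q/(q+1)}$ for every $i$.
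\end{corollary}

\begin{proof}
The features of a feasible point of \eqref{eq:P} cannot all vanish, which gives the first claim. For the affine head, scaling the parameters in (L) gives $\min F_\lambda=O(\lambda L^{2/(q+1)})$. Every parameter is thus $O(L^{1/(q+1)})$. Homogeneity bounds the features from above, and \eqref{eq:gaps} bounds them from below.
\end{proof}

\section{Confinement with anchored apices}\label{sec:anchored}

From now on the features are unconstrained, so $T=L^{1/3}$.

\subsection{Blocks and the optimal configuration}

Order the classes so that $n_1\ge\dots\ge n_K$, and give class $k$ the mass $\omega_k=\sigma n_k+\kappa$. For $S\subseteq[K]$, write
\[
\omega(S)=\sum_{k\in S}\omega_k,\qquad P(S)=\sum_{j,k\in S,\ j<k}\omega_j\omega_k,\qquad \omega=\omega([K]),\qquad P_p=P([p]).
\]
Let $s_k$ be the slope on $[k-1,k]$ of the least concave majorant of the points $(p,P_p)$, $0\le p\le K$. Then $s_1\ge\dots\ge s_K>0$. A \emph{block} is a maximal set of classes with the same slope, and $B$ denotes the last block. Define
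\begin{equation}\label{eq:A}
A_k=(s_k/\omega)^{1/3},\qquad d_{jk}=1/\min(A_j,A_k).
\end{equation}
The distances $d_{jk}$ form an ultrametric. They are those of a regular simplex exactly when there is a single block.

The majorant equals $P_p$ whenever $p$ ends a block. If also $p<K$, then
\[
\omega_p\,\omega([p-1])=P_p-P_{p-1}\ge s_p>s_{p+1}\ge P_{p+1}-P_p=\omega_{p+1}\,\omega([p]).
\]
It follows that
\begin{equation}\label{eq:corner}
p\ge2\quad\text{and}\quad\omega_p>\omega_{p+1}\qquad\text{whenever }p<K\text{ ends a block.}
\end{equation}
In particular, classes of equal size lie in the same block.

\begin{theorem}[Confinement for arbitrary class sizes]\label{thm:main}
Let the features be unconstrained and the apices anchored.
\begin{enumerate}
\item[(a)] For small $\lambda$, every feature equals its class mean. Moreover,
\begin{equation}\label{eq:config}
\alpha_k/T^2\to A_k,\qquad\|a_j-a_k\|/T\to d_{jk},\qquad\textstyle\sum_k\omega_ka_k/T\to0 .
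\end{equation}
\item[(b)] Every class $k\notin B$ is confined for small $\lambda$, with $M_k/T^2\to A_K-A_k<0$. Its cell has radius $O(T)$, the order of the features.
\item[(c)] Every class of the smallest size is open for small $\lambda$, with $\liminf M_k/\|w_k\|\ge1/2$.
\end{enumerate}
\end{theorem}

\begin{lemma}[Realizing the distances]\label{lem:embed}
Let $\alpha_1\ge\dots\ge\alpha_K>0$. There are linearly independent unit vectors $e_k\in\R^d$ with $\langle e_j,e_k\rangle=1-\alpha_K^2/\alpha_k^2$ for $j<k$. The points
\[
a_k=\frac1{\sqrt2\,\alpha_K}\Bigl(e_k-\frac1\omega\sum_j\omega_je_j\Bigr),\qquad z_i=a_{y_i},
\]
satisfy $\|a_j-a_k\|=1/\alpha_k$ for $j<k$. They are feasible for \eqref{eq:P}, with
\begin{equation}\label{eq:value}
V=\sum_k\Bigl(\alpha_k+\frac{P_k-P_{k-1}}{2\omega\alpha_k^2}\Bigr).
\end{equation}
For $\alpha=A$ this value is $\frac32\sum_kA_k$.
\end{lemma}

\begin{proof}
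Put $b_k=\alpha_k^{-2}$, and let $J_p$ be the $p\times p$ matrix of ones. The proposed Gram matrix, multiplied by $b_K$, is
\[
b_1I+\sum_{p<K}(b_{p+1}-b_p)(J_p\oplus I_{K-p}),
\]
which is positive definite. The distances and feasibility follow directly. Formula \eqref{eq:value} follows from the identity
\begin{equation}\label{eq:variance}
\omega\sum_k\omega_k\|a_k\|^2=\Bigl\|\sum_k\omega_ka_k\Bigr\|^2+\sum_{j<k}\omega_j\omega_k\|a_j-a_k\|^2 .
\end{equation}
On each block, $A_k$ is constant, and $P_k-P_{k-1}$ has the same sum as $s_k=\omega A_k^3$. This gives the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and (b)]
Consider a feasible point of \eqref{eq:P}. If $j\ne k$, $\alpha_j\le\alpha_k$ and $z$ is a feature of class $k$, then $1\le\alpha_j(\|z-a_j\|-\|z-a_k\|)$. Hence
\begin{equation}\label{eq:sep}
\|a_j-a_k\|\ge1/\min(\alpha_j,\alpha_k).
\end{equation}
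Let $\alpha_{(1)}\ge\dots\ge\alpha_{(K)}$ be the sorted apertures, and let $S_r=\{k:\alpha_k^{-2}\le r\}$. Since $P(S)\le P_{|S|}\le s_1+\dots+s_{|S|}$, we obtain
\[
\sum_{j<k}\omega_j\omega_k\|a_j-a_k\|^2\ge\int_0^\infty\bigl(P_K-P(S_r)\bigr)\,dr
\ge\int_0^\infty\sum_{l>|S_r|}s_l\,dr=\sum_l\frac{s_l}{\alpha_{(l)}^2}.
\]
Anchoring gives $\sigma\sum_i\|z_i\|^2=\sigma\sum_i\|z_i-a_{y_i}\|^2+\sum_k\omega_k\|a_k\|^2$. With \eqref{eq:variance},
\[
V\ge\sum_l\Bigl(\alpha_{(l)}+\frac{A_l^3}{2\alpha_{(l)}^2}\Bigr)\ge\frac32\sum_lA_l .
\]
Lemma~\ref{lem:embed} attains this bound, so a solution has equality at every step. Thus $z_i=a_{y_i}$, $\sum_k\omega_ka_k=0$, $\alpha_{(l)}=A_l$, and \eqref{eq:sep} is an equality. If $p<K$ ends a block, the set $S$ of the $p$ classes of largest aperture also satisfies $P(S)=P_p$. By \eqref{eq:corner}, $S=[p]$. Hence $\alpha_k=A_k$ for all $k$. Theorem~\ref{thm:limit} now gives \eqref{eq:config} and part (b), where the radius follows from $E=O(T^3)$.

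It remains to prove exact collapse at a minimizer of $F_\lambda$. Write the features of class $k$ as $a_k+v_i$, and let $\mathbb E$ denote the average over that class. Then $\mathbb Ev=0$ and $r=\max_i\|v_i\|=o(T)$. For $j\ne k$, put $\nu=\|a_k-a_j\|_\varepsilon\asymp T$. We have
\[
\mathbb E\|v\|_\varepsilon-\varepsilon\ge\frac{\mathbb E\|v\|^2}{r+2\varepsilon},\qquad
\mathbb E\|a_k+v-a_j\|_\varepsilon-\nu\le\sqrt{\nu^2+\mathbb E\|v\|^2}-\nu\le\frac{\mathbb E\|v\|^2}{2\nu}.
\]
Since $\alpha_j\asymp\alpha_k$, it follows that $\mathbb E(h_k-h_j)(a_k+v)\ge(h_k-h_j)(a_k)$ for small $\lambda$. The loss is convex and increasing in the differences $h_k-h_j$, so $\mathbb E\ell_k(a_k+v)\ge\ell_k(a_k)$. Replacing the features by their mean thus preserves the head and does not increase the loss. It strictly decreases $\Omega$ unless every $v_i$ is zero.
\end{proof}

\subsection{Margins in the last block}

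Within $B$ the apertures agree at order $T^2$, while the axes have length of order $T$. The sign of a margin therefore depends on the next order, which we obtain from the stationarity conditions.

The first lemma holds for both kinds of apex. Call a sequence of minimizers \emph{collapsed} if the features of each class $k$ equal one point $\zeta_k$, if $v_k=\zeta_k-a_k=o(T)$, and if \eqref{eq:config} holds. Let $\hat a_k=\lim a_k/T$. Up to an orthogonal map, these are the points of Lemma~\ref{lem:embed}. Hence there are linearly independent unit vectors $e_k$ with
\[
\hat a_j-\hat a_k=\frac{e_j-e_k}{\sqrt2\,A_K},\qquad\langle e_j,e_k\rangle\ge0,\qquad
\langle e_j,e_k\rangle=0\quad(j\in B,\ k\ne j).
\]
Write $G_{jk}=h_j(\zeta_k)-h_k(\zeta_k)$. Sums over two indices run over distinct indices.

\begin{lemma}[Sharing the weight of a pair]\label{lem:shares}
Every collapsed sequence has a subsequence, and numbers $f_{jk}\ge0$, with the following properties.
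\begin{enumerate}
\item[(i)] $f_{jk}+f_{kj}=\omega_j\omega_k$ and $\sum_kf_{jk}=s_j$.
\item[(ii)] If $f_{jk}>0$, then $A_j\le A_k$ and $G_{jk}\le G_{kj}+O(1)$.
\item[(iii)] For $j\in B$, put $\pi_{jk}=f_{jk}/s_K$ and $N_j=(1+\|\sum_k\pi_{jk}e_k\|^2)^{1/2}\in[1,\sqrt2]$. Then
\[
\frac{w_j}{\|w_j\|}\to\frac1{N_j}\Bigl(\sum_k\pi_{jk}e_k-e_j\Bigr).
\]
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:shares}. To compare apertures, put
\[
W=T\sqrt{A_K},\qquad x_j=\sqrt2\,\alpha_j/W,\qquad\psi_{jk}=(1+\pi_{jk})/N_j\qquad(j,k\in B).
\]
For $j,k\in B$ we have $\|w_j\|\sim W$, and (iii) gives
\begin{equation}\label{eq:linear}
\langle w_j,a_k-a_j\rangle=\frac{WT}{\sqrt2\,A_K}\bigl(\psi_{jk}+o(1)\bigr).
\end{equation}
With anchored apices, $v_k=0$ and
\[
G_{jk}-G_{kj}=(\alpha_j-\alpha_k)(\|a_j-a_k\|_\varepsilon+\varepsilon)+\langle w_j,a_k-a_j\rangle-\langle w_k,a_j-a_k\rangle+2(\rho_k-\rho_j).
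\]
Property (ii) therefore yields, for anchored apices,
\begin{equation}\label{eq:potential}
x_j-x_k\le\psi_{kj}-\psi_{jk}+o(1)\qquad\text{if }j,k\in B\text{ and }f_{jk}>0 .
\end{equation}

\begin{lemma}[Cycles]\label{lem:cycle}
Let $D$ be a fixed antisymmetric matrix with zero row sums, and let $\Gamma$ be a fixed matrix. Suppose that some sequences $x_j$ satisfy $x_j-x_k\le\Gamma_{kj}-\Gamma_{jk}+o(1)$ whenever $D_{jk}>0$. Then $\sum_{j,k}D_{jk}\Gamma_{jk}\le0$.
\end{lemma}

\begin{proof}
Multiply each inequality by $D_{jk}$ and add. The left sides sum to $\sum_{j,k}D_{jk}x_j=0$, and the right sides sum to $-\sum_{j,k}D_{jk}\Gamma_{jk}+o(1)$.
\end{proof}

\begin{lemma}[A criterion for an open class]\label{lem:open}
Let the apices be anchored, $k\in B$ and $C\ge0$. Suppose that for each $j\in B\setminus\{k\}$, either $f_{kj}>0$, or there is a path $k=k_0,\dots,k_r=j$ in $B$ with all $f_{k_lk_{l+1}}>0$ and $\sum_l\omega_{k_l}\omega_{k_{l+1}}\le Cs_K$. Then
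\[
\liminf M_k/\|w_k\|\ge1/2-C/\sqrt2 .
\]
\end{lemma}

\begin{proof}
We test the direction $e_k$. For $j\notin B$, the ratio $(c_j-c_k)(e_k)/W$ tends to $+\infty$. Let $j\in B\setminus\{k\}$. For $i,l\in B$ with $f_{il}>0$, inequality \eqref{eq:potential} gives
\[
x_i-x_l\le1/N_l-1/N_i+\pi_{li}/N_l+o(1),
\]
and $\pi_{li}/N_l\le\omega_i\omega_l/s_K$. Apply this once, or sum it along the path. In either case
\[
x_k-x_j\le1/N_j-1/N_k+\pi_{jk}/N_j+C+o(1).
\]
By Lemma~\ref{lem:shares}(iii),
\[
\frac{(c_j-c_k)(e_k)}W=\frac{\pi_{jk}}{N_j}+\frac1{N_k}-\frac{x_k-x_j}{\sqrt2}+o(1)
\ge\frac{1+1/\sqrt2}{N_k}-\frac1{\sqrt2N_j}-\frac C{\sqrt2}-o(1).
\]
The bounds $N_k\le\sqrt2$ and $N_j\ge1$ finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Let $k$ be a class of the smallest size, so that $k\in B$. By Lemma~\ref{lem:open}, it suffices to show that $f_{kj}>0$ for all $j\in B\setminus\{k\}$. Suppose that $f_{kj}=0$. Then $f_{jk}>0$.

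Put $\varrho=\max(1,N_k/N_j)$. We claim that $\pi_{ki}>\varrho\pi_{ji}$ for some $i\notin\{j,k\}$. Otherwise, summing over $i$ gives $1\le\varrho(1-\pi_{jk})$, so $\varrho=N_k/N_j>1$. The vectors $e_i$ have nonnegative inner products, so
\[
N_k^2-1\le\varrho^2(N_j^2-1)=N_k^2-\varrho^2 ,
\]
which is impossible. This proves the claim.

For this $i$ we have $f_{ki}>f_{ji}$. Since $\omega_j\ge\omega_k$,
\[
f_{ij}=\omega_i\omega_j-f_{ji}>\omega_i\omega_k-f_{ki}=f_{ik}\ge0 .
\]
Thus $i\in B$ by Lemma~\ref{lem:shares}(ii), and $f_{jk}$, $f_{ki}$ and $f_{ij}$ are all positive. Adding \eqref{eq:potential} around this triangle gives
\[
0\le\Bigl(\frac{\pi_{ji}}{N_j}-\frac{\pi_{ki}}{N_k}\Bigr)-\frac{\pi_{jk}}{N_j}+\frac{\pi_{ik}-\pi_{ij}}{N_i}.
\]
All three terms are negative, a contradiction.
\end{proof}

\subsection{Sharp thresholds}

For two standard models of imbalance, the same tools decide the sign of every margin.

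\begin{theorem}[Step imbalance and power laws]\label{thm:thresholds}
Let the features be unconstrained and the apices anchored. The following statements hold for all small $\lambda$.
\begin{enumerate}
\item[(a)] Suppose that $p$ majority classes are each $R>1$ times as large as each of $K-p\ge1$ minority classes. Put
\[
R_*=\frac{p+\sqrt{p^2+(p-1)(K-p-1)}}{p-1},
\]
with $R_*=\infty$ for $p=1$. If $R<R_*$, every class is open. If $R>R_*$, every majority class is confined and every minority class is open.
\item[(b)] Fix $\beta\ge0$ with $\beta\ne1/2$. Let $K$ be sufficiently large, and let $n_k=\lceil Nk^{-\beta}\rceil$ with $N$ sufficiently large in terms of $\beta$ and $K$. If $\beta<1/2$, every class is open. If $\beta>1/2$, class $K$ is open and all other classes are confined.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By \eqref{eq:corner}, a block can end only at $p$ or $K$. There are two blocks exactly when $P_p/p>P_K/K$. Expanding this condition gives $(p-1)R^2-2pR-(K-p-1)>0$, that is, $R>R_*$. In that case Theorem~\ref{thm:main} applies.

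Let $R<R_*$. Then $B=[K]$, the vectors $e_k$ are orthonormal, and $P_p<ps_K$. We first show that $\pi$ is invariant under every permutation of the classes that preserves their sizes. Let $\pi'$ be the permuted matrix. Denote the rows by $\pi_j$ and $\pi'_j$, and let $N'_j=(1+\|\pi'_j\|^2)^{1/2}$. The matrix $D=\pi-\pi'$ is antisymmetric with zero row sums, and $D_{jk}>0$ implies $f_{jk}>0$. By \eqref{eq:potential}, Lemma~\ref{lem:cycle} and the Cauchy--Schwarz inequality,
\[
\sum_jN_j=\sum_{j,k}\pi_{jk}\psi_{jk}\le\sum_{j,k}\pi'_{jk}\psi_{jk}=\sum_j\frac{1+\langle\pi_j,\pi'_j\rangle}{N_j}\le\sum_jN'_j .
\]
The two ends are equal, so $(1,\pi_j)$ is parallel to $(1,\pi'_j)$ for each $j$. Hence $\pi=\pi'$.

For two majority classes, this invariance gives $f_{kj}=f_{jk}>0$. The numbers $f_{kj}$ with $k\le p<j$ are all equal, and their sum is $ps_K-P_p>0$. Lemma~\ref{lem:open} with $C=0$ shows that the majority classes are open. The minority classes are open by Theorem~\ref{thm:main}(c).

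(b) A common factor in the masses changes neither the blocks nor the path condition of Lemma~\ref{lem:open}. We may therefore compute with $\omega_k=k^{-\beta}$. To account for rounding, take $N$ so large that the relative errors are below $1/K$ and the finitely many strict inequalities below persist. Put $H_k=\sum_{j\le k}j^{-\beta}$ and $\Delta_k=P_k-P_{k-1}=k^{-\beta}H_{k-1}$. For $k\ge2$,
\[
\Delta_{k+1}/\Delta_k=(1+1/k)^{-\beta}\bigl(1+k^{-\beta}/H_{k-1}\bigr).
\]

Let $\beta>1/2$. The ratio is $1+\bigl((1-\beta)_+-\beta+o(1)\bigr)/k$ as $k\to\infty$, so $\Delta_k$ eventually decreases to zero. For large $K$ we have $\Delta_K<\Delta_k$ for $2\le k<K$, and $2\Delta_K<\Delta_1+\Delta_2$. The slope $s_K$ is the mean of $\Delta_k$ over $B$, and it is at most $\Delta_K$. Thus $B=\{K\}$, and Theorem~\ref{thm:main} applies.

Let $\beta<1/2$. Since $H_{k-1}\le k^{1-\beta}/(1-\beta)$, the ratio is at least $(k+1-\beta)/(k+\beta)>1$. So $B=[K]$ and $P_p<ps_K$ for $0<p<K$. Fix $k$, and let $U_r$ be the set of classes reachable from $k$ in at most $r$ steps $j\to l$ with $f_{jl}>0$. Lemma~\ref{lem:shares}(i) gives
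\[
s_K|U_r|=\sum_{j\in U_r}\sum_lf_{jl}\le P(U_{r+1})\le P_{|U_{r+1}|}.
\]
Hence $U_r$ grows strictly until it equals $[K]$.

In the rest of the proof, asymptotic notation refers to $K\to\infty$. Uniformly in $p$, we have $P_p/P_K=(p/K)^{2-2\beta}+o(1)$. Since $s_K=P_K/K$, the fractions $u_r=|U_r|/K$ satisfy $u_{r+1}^{2-2\beta}\ge u_r-o(1)$. The exponent exceeds one, so for fixed $\delta>0$ only boundedly many $u_r$ lie in $[\delta,1-\delta]$. Every class is therefore reached within $2\delta K+O_\delta(1)$ steps, and hence within $r=o(K)$ steps. Along a shortest path,
\[
\sum_l\omega_{k_l}\omega_{k_{l+1}}\le\sum_{l=1}^{r+1}\omega_l^2=o(K^{1-2\beta}),
\]
whereas $s_K\asymp K^{1-2\beta}$. For large $K$, Lemma~\ref{lem:open} applies to every class with $C=1/2$, and every class is open.
\end{proof}

\section{Confinement with learned apices}\label{sec:learned}

A learned apex can move away from its class, so the configuration of Theorem~\ref{thm:main} remains feasible but need not be optimal. Balance still leaves every class open, and imbalance can still force confinement. In this section $\omega_k=\sigma n_k+1$, and the blocks and the numbers $A_k$ are computed from these masses.

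\begin{theorem}[Learned apices]\label{thm:learned}
Let the features be unconstrained and the apices learned.
\begin{enumerate}
\item[(a)] If all classes have the same size, then \eqref{eq:config} holds, $z_i-a_{y_i}=o(T)$, and $M_k/\|w_k\|\to K/(K-1)$ for every $k$.
\item[(b)] For small $\lambda$, the set $U$ of classes that are not confined satisfies
\[
\frac{P(U)}{\omega(U)}\le\frac1{K^2}\Bigl(\sum_kA_k\Bigr)^3,\qquad
\omega(U)\le\omega_1+\frac2{K^2}\Bigl(\sum_k\omega_k^{1/3}\Bigr)^3 .
\]
In particular, some class is confined if there is more than one block.
\item[(c)] Put $c=\sqrt{K/(2K-2)}$. Some class is confined for small $\lambda$ if, for some $k$,
\[
K(\omega-\omega_k)\Bigl(1+\frac{\sigma n_k}{1+c}\Bigr)<P_K .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Consider a solution of \eqref{eq:P}. Each feature has its own constraints, so the features of one class have equal norms. Replacing them all by any one of them, $\zeta_k$, gives another solution. Besides \eqref{eq:sep}, we have for $j\ne k$
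\begin{equation}\label{eq:cross}
\|\zeta_k-a_j\|\ge1/\alpha_j,\qquad\|\zeta_j-\zeta_k\|\ge2/(\alpha_j+\alpha_k).
\end{equation}
The second bound follows by adding the two constraints of the pair and using the triangle inequality.

Put $Q=\sum_k(\sigma n_k\|\zeta_k\|^2+\|a_k\|^2)$, so that $V=\sum_k\alpha_k+Q/2$. Suppose that the classes in a nonempty set $S$ have a common aperture $\alpha$. Apply the identity \eqref{eq:variance} to the points $\zeta_k$ and $a_k$, $k\in S$, with masses $\sigma n_k$ and $1$. Points of different classes are at least $1/\alpha$ apart, so
\begin{equation}\label{eq:Q}
\omega(S)\,Q\ge\frac{P(S)}{\alpha^2}+\sum_{k\in S}\sigma n_k\|\zeta_k-a_k\|^2 .
\end{equation}
The constraints are invariant under $(\alpha,\zeta,a)\mapsto(t\alpha,\zeta/t,a/t)$. Optimizing over $t$ shows that a solution has $Q=\sum_k\alpha_k=\frac23V$ and minimizes $J=(\sum_k\alpha_k)^2Q$ over the feasible set.

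(a) See Appendix~\ref{app:balanced}.

(b) The set $U$ is nonempty because the cells cover $\R^d$. Take a convergent sequence of rescaled minimizers along which $U$ is constant. By Theorem~\ref{thm:limit}, all classes in $U$ have the smallest limit aperture $\alpha$, and $\alpha\le Q/K$. Thus \eqref{eq:Q} gives $P(U)/\omega(U)\le Q^3/K^2$. Lemma~\ref{lem:embed} gives $Q\le\sum_kA_k$, which proves the first bound.

Using \eqref{eq:value} with $\alpha_k=\omega_k^{1/3}$ and $P_k-P_{k-1}\le\omega\omega_k$ gives $Q\le\sum_k\omega_k^{1/3}$. The second bound follows because $2P(U)\ge\omega(U)(\omega(U)-\omega_1)$. For $U=[K]$, the first bound reads $\sum_kA_k^3\le K^{-2}(\sum_kA_k)^3$, which forces all $A_k$ to be equal.

(c) Suppose that no class is confined along some sequence. The limit apertures are then equal. By \eqref{eq:Q}, the regular simplex with $\zeta_k=a_k$ and $\sum_k\omega_ka_k=0$ also minimizes $J$. Scale it to have unit edges and unit apertures, so that $Q=P_K/\omega$. Let $e$ be the outward unit vector along the altitude through $a_k$. Then $\langle a_k-a_j,e\rangle=c$ for $j\ne k$, and $\langle a_k,e\rangle=c(1-\omega_k/\omega)$.

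Fix $y$ with $1/(1+c)<y<1$. For small $t>0$, move $a_k$ by $te$ and $\zeta_k$ by $yte$, and set $\alpha_k=(1+2ct+t^2)^{-1/2}$. The constraints at the other features remain equalities. Those at $\zeta_k$ have left side $1+(cy-1+y)t+O(t^2)>1$. The derivative of $\log J$ at $t=0$ is
\[
2c\Bigl(\frac{(\omega-\omega_k)(1+y\sigma n_k)}{P_K}-\frac1K\Bigr).
\]
It is negative for $y$ close to $1/(1+c)$, a contradiction.
\end{proof}

\section{Numerical illustrations}

The following values come from the formulas above. No networks were trained.

With anchored apices and class sizes in the ratios $8:8:8:4:2:1$, the increments $P_k-P_{k-1}$ are proportional to $0,64,128,96,56,30$. The slopes of the majorant are $72,72,72,72,56,30$. The first four class means form a regular simplex, the last two lie progressively farther out, and five of the six classes are confined. For step imbalance with five majority classes out of ten, $R_*=(5+\sqrt{41})/4\approx2.85$. With $p=K/2$ and $K\to\infty$, the critical ratio tends to $1+\sqrt2$.

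With learned apices and large $\sigma n_k$, a much smaller imbalance suffices. Take nine equal classes and a tenth of relative size $r$. The condition of Theorem~\ref{thm:learned}(c) becomes $90r/(1+\sqrt5/3)<36+9r$, which holds for $r\le0.84$. Removing $16\%$ of one class from a balanced problem thus produces a confined class. For $n_k=\lceil N/k\rceil$ and large $N$, part (b) gives $\omega(U)<8\omega_1$. The confined classes then contain a fraction at least $1-8/\log K$ of the samples.

\section{Discussion and conclusion}

Positive margins have two separate sources. With learned apices, a deep backbone makes the linear terms the cheapest way to fit the data, and the whole outward ray through each training feature is eventually assigned to its class. With unconstrained features and balanced classes, the norm terms dominate, but the apertures agree so closely that the axes still decide the sign. This happens even though $\tau_k\to\infty$, so that every score is coercive. Both conclusions agree with the signs measured in \cite{gerek}. Corollary~\ref{cor:norm} also identifies a mechanism for shorter features: the learned ratio $\tau_k$ acts as an additional layer and supplies part of the logit scale.

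The second source depends on balance. Above the thresholds of Theorem~\ref{thm:thresholds}, cross-entropy with weight decay gives the frequent classes bounded cells, without any compactness penalty. The total probability of the rarest classes then tends to one in every direction. A rejection rule based on softmax confidence should therefore be expected to mistake some distant features for members of the rarest classes.

The results have limits. They describe global minimizers and not the trajectory of gradient descent. The scale $(\log\frac1\lambda)^{1/3}$ grows slowly, and the runs of \cite{gerek}, with $\tau_k$ of order one, are far from the prototype limit. Learned apices with $1<q\le2$ are not covered. The conditions of Theorem~\ref{thm:learned}(b) and (c) are only sufficient, and they say little when the numbers $\sigma n_k$ are small. For anchored apices outside the two families of Theorem~\ref{thm:thresholds}, Lemma~\ref{lem:open} gives only a sufficient condition for the larger classes of the last block to be open.

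\appendix
\section{Proof of Lemma~\ref{lem:shares}}\label{app:shares}

Write $\nu_{jk}=\|\zeta_k-a_j\|_\varepsilon$, also for $j=k$. Then
\begin{equation}\label{eq:G}
G_{jk}=\langle w_j,\zeta_k-a_j\rangle+\alpha_j\nu_{jk}-\rho_j-\langle w_k,v_k\rangle-\alpha_k\nu_{kk}+\rho_k .
\end{equation}
Define
\[
\mu_{jk}=\frac{Tn_k}{\lambda n}\cdot\frac{e^{-G_{jk}}}{1+\sum_{l\ne k}e^{-G_{lk}}}.
\]
For small $\lambda$ the axes are nonzero, so $F_\lambda$ is smooth at the minimizer. Every admissible variation that keeps the features of each class together therefore satisfies
\begin{equation}\label{eq:stat}
T\,\delta\Omega=\sum_{j,k}\mu_{jk}\,\delta G_{jk}.
\end{equation}

Varying $\eta_j$ gives
\[
T\eta_j=\softplus'(\eta_j)\,\|w_j\|\sum_{k\ne j}(\mu_{jk}\nu_{jk}-\mu_{kj}\nu_{jj}).
\]
By Theorem~\ref{thm:limit}, the last sum divided by $T$ tends to one. Summing over $j$ gives $\sum_{j,k}\mu_{jk}(\nu_{jk}-\nu_{kk})/T\to K$. Since $(\nu_{jk}-\nu_{kk})/T\to d_{jk}>0$, the numbers $\mu_{jk}$ are bounded. Along a subsequence they have limits $\hat\mu_{jk}$, and
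\begin{equation}\label{eq:load}
\sum_k\hat\mu_{jk}d_{jk}=1 .
\end{equation}

Next translate $\zeta_k$ and $a_k$ together, which is admissible for both kinds of apex. This gives
\[
T(\sigma n_k\zeta_k+\kappa a_k)=\sum_{j\ne k}\Bigl[\mu_{jk}\Bigl(w_j+\alpha_j\frac{\zeta_k-a_j}{\nu_{jk}}\Bigr)-\mu_{kj}\Bigl(w_k+\alpha_k\frac{\zeta_j-a_k}{\nu_{kj}}\Bigr)\Bigr].
\]
Put $f_{jk}=\omega\hat\mu_{jk}A_j/d_{jk}$. Dividing by $T^2$ and passing to the limit yields
\[
\omega\omega_k\hat a_k=\sum_j(f_{jk}+f_{kj})(\hat a_k-\hat a_j).
\]
The left side equals $\sum_j\omega_j\omega_k(\hat a_k-\hat a_j)$, because $\sum_j\omega_j\hat a_j=0$. The vectors $\hat a_k-\hat a_j$, $j\ne k$, are linearly independent, so $f_{jk}+f_{kj}=\omega_j\omega_k$.

If $f_{jk}>0$, then $\mu_{kj}/\mu_{jk}\sim(n_j/n_k)e^{G_{jk}-G_{kj}}$ is bounded. Hence $G_{jk}\le G_{kj}+O(1)$, and division by $T^3$ gives $A_j\le A_k$. This proves (ii). In particular $d_{jk}=1/A_j$ whenever $\hat\mu_{jk}>0$. So $f_{jk}=\omega A_j^3\hat\mu_{jk}d_{jk}=s_j\hat\mu_{jk}d_{jk}$, and \eqref{eq:load} completes (i).

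For (iii), hold $\alpha_j$ and all other parameters fixed, and regard the loss as a function of the vector $w$ in the linear term of $h_j$. This function is convex, and $w_j$ minimizes it on the sphere of radius $\|w_j\|$. It depends only on the $K$ inner products $\langle w,\zeta_k-a_j\rangle$. Since $d>K$, every value that it takes in the ball is also taken on the sphere. Thus $w_j$ minimizes it on the ball, and its negative gradient is a nonnegative multiple of $w_j$. The negative gradient is a positive multiple of
\[
\frac1T\sum_{k\ne j}\bigl(\mu_{jk}(\zeta_k-a_j)-\mu_{kj}v_j\bigr)\ \longrightarrow\ \sum_k\hat\mu_{jk}(\hat a_k-\hat a_j)\ne0 .
\]
For $j\in B$ we have $\hat\mu_{jk}=A_K\pi_{jk}$, so this limit is a positive multiple of $\sum_k\pi_{jk}e_k-e_j$. That vector has length $N_j$, because $e_j$ is orthogonal to the other $e_k$.\qed

\section{Proof of Theorem~\ref{thm:learned}(a)}\label{app:balanced}

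Put $b=\sigma n/K$. There is one block, with $s_K=(K-1)(b+1)^2/2$, and the common value $A$ of the $A_k$ satisfies $A^3=(K-1)(b+1)/(2K)$.

\paragraph{The limit configuration.}
Take a solution of \eqref{eq:P}, with representatives $\zeta_k$ as in Section~\ref{sec:learned} and mean aperture $\bar\alpha$. By \eqref{eq:cross} and Jensen's inequality,
\[
\sum_k\|\zeta_k\|^2\ge\frac1K\sum_{j<k}\frac4{(\alpha_j+\alpha_k)^2}\ge\frac{K-1}{2\bar\alpha^2}.
\]
By \eqref{eq:sep}, the same bound holds for $\sum_k\|a_k\|^2$, strictly unless all apertures are equal. Hence $V\ge K\bar\alpha+KA^3/(2\bar\alpha^2)\ge\frac32KA$, and Lemma~\ref{lem:embed} attains this value. Equality forces $\alpha_k=A$, and it forces the apices to form a centred regular simplex of edge $1/A$. Then $Q=P_K/(\omega A^2)$, so \eqref{eq:Q} gives $\zeta_k=a_k$. The representatives were arbitrary, so Theorem~\ref{thm:limit} gives \eqref{eq:config} and $z_i-a_{y_i}=o(T)$.

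\paragraph{The offsets from the apices.}
At a minimizer of $F_\lambda$, all features of class $k$ minimize the same function $\ell_k(z)/n+\lambda\sigma\|z\|^2/2$. Replacing them by one of them gives a minimizer with the same head. We may therefore assume that the sequence is collapsed and apply Lemma~\ref{lem:shares}. The vectors $e_k$ are orthonormal, and $\pi_{jk}+\pi_{kj}=2/(K-1)$. Thus
\[
D_{jk}=\pi_{jk}-1/(K-1)\quad(j\ne k),\qquad D_{kk}=0,
\]
defines an antisymmetric matrix with zero row and column sums.

Let $\xi_k=\lim v_k/\|v_k\|_\varepsilon$ along a further subsequence. Varying $\zeta_k$ alone in \eqref{eq:stat} and dividing by $T^2$ gives
\[
b\,\hat a_k=A^2\sum_j\pi_{jk}\Bigl(\frac{e_k-e_j}{\sqrt2}-\xi_k\Bigr).
\]
Put $X_k=e_k-\sum_j\pi_{jk}e_j$, $Y_k=e_k-\sum_j\pi_{kj}e_j$ and $\vartheta=b/(b+1)$. With $\bar e$ the mean of the $e_k$, we have $\hat a_k=(e_k-\bar e)/(\sqrt2A)$ and $X_k+Y_k=\frac{2K}{K-1}(e_k-\bar e)$. The equation becomes
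\[
\sqrt2\,\xi_k=(1-\vartheta)X_k-\vartheta Y_k .
\]
Since $\|X_k\|,\|Y_k\|\le\sqrt2$, $\langle X_k,Y_k\rangle>0$ and $0<\vartheta<1$, we get $\|\xi_k\|<1$. Therefore $\nu_{kk}\to r_k=\varepsilon(1-\|\xi_k\|^2)^{-1/2}$ and $v_k\to r_k\xi_k$. Moreover,
\[
\frac{\langle\xi_k,e_k-e_j\rangle}{\sqrt2}-1=\frac{D_{jk}}2+C_0,\qquad C_0=\frac{(1-2\vartheta)K}{2(K-1)}-1 .
\]

\paragraph{The margins.}
We have $\nu_{jk}=\|a_k-a_j\|+r_k\langle\xi_k,e_k-e_j\rangle/\sqrt2+o(1)$. Substituting this and \eqref{eq:linear} in \eqref{eq:G} gives
\[
G_{jk}=\alpha_j\|a_k-a_j\|+T^2\bigl(\Gamma_{jk}+o(1)\bigr),\qquad
\Gamma_{jk}=\frac{\psi_{jk}}{\sqrt{2A}}+Ar_k\Bigl(\frac{D_{jk}}2+C_0\Bigr).
\]
By Lemma~\ref{lem:shares}(ii),
\begin{equation}\label{eq:last}
\frac{\alpha_j-\alpha_k}{AT}\le\Gamma_{kj}-\Gamma_{jk}+o(1)\qquad\text{whenever }\pi_{jk}>0 .
\end{equation}
Lemma~\ref{lem:cycle} now applies to $D$. Terms of $\Gamma_{jk}$ that depend on only one index sum to zero against $D$, so
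\[
0\ge\sum_{j,k}D_{jk}\Gamma_{jk}=\sum_{j,k}D_{jk}^2\Bigl(\frac1{\sqrt{2A}\,N_j}+\frac{Ar_k}2\Bigr).
\]
Hence $D=0$. All $\pi_{jk}$ are then positive and all $\Gamma_{jk}$ are equal, so \eqref{eq:last} gives $\alpha_j-\alpha_k=o(T)$.

By Lemma~\ref{lem:shares}(iii), the unit axes converge to the vertices $u_1,\dots,u_K$ of a centred regular simplex. Therefore
\[
\frac{M_k}{\|w_k\|}\to\max_{\|u\|=1}\min_{j\ne k}\langle u_j-u_k,u\rangle=\frac K{K-1}.
\]
Averaging over $j$ gives the upper bound in the last equality, and $u=-u_k$ attains it.\qed

\end{document}
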